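# UNIVERSAL RECOVERY OF SIGNALS LINKED BY SPARSE FILTERING WITH SWITCHED SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two sensors observe real vectors of length $N$, linked by an unknown nonzero circular filter with at most $K\le N/2$ taps. With fixed measurement matrices, recovering every such pair is known to take $2N$ measurements. We ask what happens if each sensor, looking only at its own signal, may pick its matrix from a finite list and attach a finite header. The minimum total is then exactly $N+2K-1$, against $N+K$ for a joint encoder. We determine the whole sampling region for invertible filters, and for arbitrary filters when $N$ is prime, a multiple of $K$, or a power of two with $N\ge K^2$. In the remaining cases, one face of the region is located to within $K-1$ and the other two exactly. For invertible filters or prime $N$, one more measurement in each constraint brings the headers down to $\lceil\log_2N\rceil$ bits. The results concern noiseless measurements and unrestricted computation.

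***Index Terms***— Distributed Sensing, Sparse Filtering, Uncertainty Principle, Zero-Error Coding

## 1. INTRODUCTION

Suppose that one sensor records the input of an unknown sparse filter and another records its output. Each reports linear measurements to a decoder that wants both signals. Roy, Hormati, Lu and Vetterli [1, 2] introduced this problem and found a striking dichotomy. About $N+K$ measurements recover *almost all* pairs, but recovering *all* pairs requires each sensor to send its entire signal. In the second case even joint processing does not help, so there is no loss in being distributed.

We ask whether this negative result reflects the correlation model or only the commitment to a single matrix. To find out, we let each sensor *switch* between finitely many matrices according to its own observation.

The first contribution is the resulting sampling region, which is exact in the cases listed in Theorem 1. The correlation can now be exploited for every pair, and separate encoding costs exactly $K-1$ measurements. This loss remains if the sensors use analytic nonlinear measurements and exchange any finite number of bits. The region also depends on the arithmetic of $N$. For $K=2$, the input sensor can get by with 3 measurements when $N=127$, but needs 65 when $N=128$. The second contribution is to show that little switching is needed. For invertible filters or prime $N$, two lists of $N$ random matrices come within one measurement of each bound.

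Apart from [1, 2], the closest work is on zero-error coding over finite alphabets. We borrow from Witsenhausen [3] the idea of coloring a graph of confusable signals. The gap between $K$ and $2K-1$ parallels the factor of two between one-way and interactive communication in Orlitsky's work on correlated files [4]. Alberti *et al.* [5] give dimension bounds, and a converse for analytic maps, for one encoder under an almost sure criterion. Dimension counting is also the standard route to identifiability in blind deconvolution [6, 7]. The difficulty specific to our problem is that the sensors must choose matrices that work *together*, while neither knows the other's signal or choice.

Section 2 states the problem and the main theorem. Section 3 proves the lower bounds, and Section 4 constructs the sensing schemes. The two are compared in Section 5, and Section 6 concludes.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

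### 2.1. Correlation Model

Throughout, $1\le K\le N/2$, indices are taken modulo $N$, $*$ is circular convolution and $\delta$ is the unit impulse. The discrete Fourier transform (DFT) of $x\in\mathbb R^N$ is written $X$, and
$$Z(x)=\{m: X[m]=0\}.$$
This set is symmetric under $m\mapsto-m$. The vector $x$ has a convolution inverse $x^{-1}$ exactly when $Z(x)=\emptyset$. We write $\mathbb R^S$ for the vectors supported in $S$.

**Definition 1 (Correlation Model).** *The filter class $\mathcal H$ is either*
$$\mathcal H_{\rm all}=\{h\in\mathbb R^N:1\le\|h\|_0\le K\}\quad\text{or}\quad\mathcal H_{\rm inv}=\{h\in\mathcal H_{\rm all}:Z(h)=\emptyset\}.$$
*The signals of interest form the set $\mathcal X=\{(x,h*x):x\in\mathbb R^N,\ h\in\mathcal H\}$.*

The input $x$ is unrestricted, and its spectrum may vanish anywhere. The model in [1] is written with exactly $K$ taps. Our schemes cover that model, but our lower bounds use the convention "at most $K$".

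### 2.2. Switched Sensing and Problem Statement

In a *switched scheme*, sensor $i$ has a Borel map $c_i$ from $\mathbb R^N$ to a finite set of *headers*, and a matrix $A_{i,c}\in\mathbb R^{M_i\times N}$ for each header $c$. On observing $x_i$, it sends
$$\big(c_i(x_i),\ A_{i,c_i(x_i)}\,x_i\big).$$
With a single header value, this is the setup of [1].

**Definition 2 (Switched Achievability).** *A sampling pair $(M_1,M_2)$ is achievable if, for some switched scheme, the two messages determine every element of $\mathcal X$.*

Three questions arise.

1. Which sampling pairs are achievable?
2. How many header bits are needed?
3. What is lost relative to a switched encoder that sees both signals?

The answers involve two integers. For a support $S$ and a symmetric frequency set $Z$, let $V(S,Z)$ be the space of vectors in $\mathbb R^S$ whose DFT vanishes on $Z$, and let $d(S,Z)$ be its real dimension. Put
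$$\lambda=\max_{h\in\mathcal H}\Big(|Z(h)|+2\big\lfloor K/\|h\|_0\big\rfloor-1\Big),\tag{1}$$
$$\nu=\max\big\{|Z|+2d(S,Z)-1:\ |S|\le K,\ V(S,Z)\cap\mathcal H\ne\emptyset\big\}.\tag{2}$$
Both are at least $2K-1$.

**Theorem 1.** *Let $1\le K\le N/2$.*

*(i) Every achievable pair satisfies*
$$M_1\ge\lambda,\qquad M_2\ge2K-1,\qquad M_1+M_2\ge N+2K-1.\tag{3}$$

*(ii) Every pair satisfying (3) with $\nu$ in place of $\lambda$ is achievable.*

*(iii) We have $\lambda\le\nu\le\min\{\lambda+K-1,\ N-1\}$. In the following cases $\lambda=\nu$, so that (3) is the exact region.*

| Filters | Length | $\lambda=\nu$ |
|---|---|---|
| $\mathcal H_{\rm inv}$ | any $N$ | $2K-1$ |
| $\mathcal H_{\rm all}$ | $N$ prime | $2K-1$ |
| $\mathcal H_{\rm all}$ | $N$ a multiple of $K$ | $N-N/K+1$ |
| $\mathcal H_{\rm all}$ | $N$ a power of two, $N\ge K^2$ | $N-N/2^{\lfloor\log_2K\rfloor}+1$ |

*(iv) Let $s\ge1$ be an integer. If*
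$$M_1\ge\nu+s,\qquad M_2\ge\nu+s,\qquad M_1+M_2\ge N+2K+2s-2,\tag{4}$$
*then $\lceil N/s\rceil$ header values per sensor suffice. In any scheme that recovers all of $\mathcal X$, sensor $i$ needs at least $N/M_i$ header values.*

*(v) The minimum of $M_1+M_2$ is $N+2K-1$. For a centralized switched encoder, the minimum number of measurements is $N+K$.*

## 3. LOWER BOUNDS

We prove (3) for a larger class of encoders.

**Definition 3 (Analytic Scheme).** *An analytic scheme is a countable cover of $\mathcal X$ by Borel rectangles $R_1\times R_2$. Each rectangle carries real-analytic maps $f_i$, from an open set containing $R_i$ to $\mathbb R^{M_i}$, such that $(x_1,x_2)\mapsto(f_1(x_1),f_2(x_2))$ is injective on $\mathcal X\cap(R_1\times R_2)$.*

A successful switched scheme is of this form. So is one in which the sensors first exchange finitely many bits by deterministic Borel rules and reveal them to the decoder. Indeed, the inputs producing a given transcript form a rectangle.

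### 3.1. Two Lemmas

The sets $R_i$ may have empty interior. The first lemma produces collisions inside them nonetheless.

**Lemma 1.** *Let $x_0$ be a Lebesgue density point of a Borel set $C\subset\mathbb R^N$. Let $F(x,w)$ and $\Psi_1(x,w),\dots,\Psi_q(x,w)$ be $C^1$ near $(x_0,0)$, with $F(x,0)=0$ and $\Psi_j(x,0)=x$. Suppose that $\partial_wF(x_0,0)$ is onto but not injective. Then there are points $(x,w)$ arbitrarily close to $(x_0,0)$ such that $w\ne0$, $F(x,w)=0$, and $x$ and all $\Psi_j(x,w)$ lie in $C$.*

*Proof:* Take $e\ne0$ in the kernel of $\partial_wF(x_0,0)$ and a complement $W$ of that kernel. The implicit function theorem gives a $C^1$ solution $w(x,t)=te+\omega(x,t)$ of $F=0$, with $\omega(x,t)\in W$ and $\omega(x,0)=0$. It is nonzero for $t\neq0$.

Choose an arbitrarily small ball $B$ centered at $x_0$ whose double satisfies $(2q+1)\operatorname{vol}(2B\setminus C)<\operatorname{vol}(B)$. As $t\to0$, the maps $x\mapsto\Psi_j(x,w(x,t))$ tend to the identity in $C^1(\overline B)$. For small $t\neq0$ they are therefore injective on $B$, take values in $2B$, and have Jacobian determinant at least $1/2$. The set of $x\in B$ for which $x$ or one of its $q$ images lies outside $C$ then has volume at most $(2q+1)\operatorname{vol}(2B\setminus C)$. It is not all of $B$. ∎

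The second lemma selects the taps to be perturbed.

**Lemma 2.** *Let $E\subset\mathbb R^N$ be a subspace with $\delta\notin E$ and $N-\dim E\ge2k-1$. Let $J:\mathbb R^N\to\mathbb R^p$ be linear, onto and zero on $E$, with $p\le2k-2$. Then there is a set $U\ni0$ of size $2k-1$ such that $J(\mathbb R^U)=\mathbb R^p$ and $\mathbb R^U\cap E=\{0\}$.*

*Proof:* Start with $U=\{0\}$. While $J(\mathbb R^U)\ne\mathbb R^p$, add an index that enlarges this image. This takes at most $p$ steps and keeps the chosen unit vectors independent modulo $E$. Then extend them to $2k-1$ unit vectors that are independent modulo $E$. ∎

Given such a set, write $U=S\cup T$ with $|S|=|T|=k$ and $S\cap T=\{0\}$. For $g\in\mathbb R^U$, put
$$u_g=\delta+g|_S,\qquad u'_g=\delta-g|_{T\setminus\{0\}}.\tag{5}$$
These filters have at most $k$ taps, are invertible for small $g$, and satisfy $u_g-u'_g=g$. Thus two $k$-sparse filters near $\delta$ can differ in $2k-1$ independent directions.

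### 3.2. Number of Measurements

**Proposition 1.** *Every analytic scheme satisfies (3).*

*Proof:* Fix $h_0\in\mathcal H$. For some rectangle, the set
$$C=\{x:x\in R_1,\ h_0*x\in R_2\}$$
has positive measure. The analytic map $G(x)=(f_1(x),f_2(h_0*x))$ is injective on $C$. The rank of an analytic map is locally constant outside a null set. We can thus choose a density point $x_0\in C$, with $Z(x_0)=\emptyset$, near which $G$ and its two blocks have constant rank.

The rank of $G$ there is $N$. Otherwise, by the rank theorem, $G$ would be independent of one variable in suitable local coordinates. By Fubini's theorem, some line in that direction would meet $C$ twice, contradicting injectivity (compare [5]).

The rank theorem also lets us discard redundant components of $f_1$ without changing its level sets near $x_0$. We may therefore assume that $A_1=Df_1(x_0)$ has full row rank $r_1\le M_1$. When $h_0=\delta$, we do the same for $A_2=Df_2(x_0)$, of rank $r_2\le M_2$.

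*Sensor 2.* Take $h_0=\delta$ and suppose that $r_2\le2K-2$. Apply Lemma 2 with $E=\{0\}$, $k=K$ and $J(g)=A_2(g*x_0)$. Consider
$$F(x,g)=f_2(u_g*x)-f_2(u'_g*x),\qquad g\in\mathbb R^U.$$
Its derivative in $g$ at $(x_0,0)$ is $J|_{\mathbb R^U}$, which is onto and not injective. Lemma 1 gives $x$ near $x_0$ and a small $g\ne0$ with $F=0$ and with $x$, $u_g*x$ and $u'_g*x$ in $C$. The pairs $(x,u_g*x)$ and $(x,u'_g*x)$ belong to $\mathcal X\cap(R_1\times R_2)$ and have the same measurements. They are distinct because $x$ is invertible, a contradiction.

*The sum.* Take $h_0=\delta$ and suppose that $r_1+r_2\le N+2K-2$. Since $G$ has rank $N$, the kernels of $A_1$ and $A_2$ meet trivially. The quotient map
$$\pi:\mathbb R^N\to\mathbb R^N/(\ker A_1+\ker A_2)$$
therefore has rank $r_1+r_2-N\le2K-2$. Apply Lemma 2 with $E=\{0\}$, $k=K$ and $J(g)=\pi(g*x_0)$. This gives
$$\mathbb R^U*x_0+\ker A_1+\ker A_2=\mathbb R^N.\tag{6}$$
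For $w=(g,v)\in\mathbb R^U\times\mathbb R^N$, let
$$F(x,w)=\Big(f_1(x+v)-f_1(x),\ \ f_2\big(u'_g*(x+v)\big)-f_2(u_g*x)\Big).$$
Its derivative in $w$ at $(x_0,0)$ is $(g,v)\mapsto\big(A_1v,\ A_2(v-g*x_0)\big)$. This map is onto: we first choose $v$ to match the first block, and then use (6) to match the second by varying $g$ and moving $v$ within $\ker A_1$. It is not injective, since $N+2K-1>r_1+r_2$.

Lemma 1 yields $w\ne0$ such that $(x,u_g*x)$ and $(x+v,u'_g*(x+v))$ have the same measurements and all four vectors lie in $C$. If $v\ne0$, the inputs differ. If $v=0$, then $g\ne0$ and the outputs differ. This is again a contradiction.

*Sensor 1.* Let $h_0$ attain the maximum in (1), and put $z=|Z(h_0)|$ and $k=\lfloor K/\|h_0\|_0\rfloor$. The space $E=\{v:h_0*v=0\}$ has dimension $z$ and does not contain $\delta$. The uncertainty principle $\|h_0\|_0(N-z)\ge N$ of [8], together with $N\ge2K$, gives $N-z\ge2k$. Since $G$ has rank $N$ and its second block is constant along $E$, the matrix $A_1$ is injective on $E$.

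Suppose that $r_1\le z+2k-2$. Let $J(g)$ be the class of $A_1(g*x_0)$ modulo $A_1E$. The map $J$ is onto a space of dimension $r_1-z\le2k-2$, and it vanishes on $E$ because $E*x_0\subset E$. Apply Lemma 2, and for $w=(g,v)\in\mathbb R^U\times E$ put
$$F(x,w)=f_1\big((u'_g)^{-1}*x+v\big)-f_1\big(u_g^{-1}*x\big).$$
The derivative in $w$ is $(g,v)\mapsto A_1(g*x_0+v)$. It is onto, and it is not injective since $2k-1+z>r_1$.

Lemma 1 yields $w\ne0$ with $F=0$ and with $x$ and both arguments of $f_1$ in $C$. Hence the pairs
$$\big(u_g^{-1}*x,\ h_0*x\big)\quad\text{and}\quad\big((u'_g)^{-1}*x+v,\ h_0*x\big)$$
lie in the rectangle and have the same measurements. They are linked by $h_0*u_g$ and $h_0*u'_g$, respectively. These filters have at most $k\|h_0\|_0\le K$ taps and the same spectral zeros as $h_0$, so they belong to $\mathcal H$.

The two pairs must therefore coincide. Convolving their first components with $h_0*u_g*u'_g$ gives $h_0*g*x=0$. Thus $g\in\mathbb R^U\cap E=\{0\}$, and then $v=0$, contradicting $w\ne0$. ∎

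### 3.3. Size of the Header

**Proposition 2.** *In a switched scheme that recovers all of $\mathcal X$, sensor $i$ uses at least $N/M_i$ different matrices.*

*Proof:* Otherwise some $x\ne0$ lies in the kernels of all its matrices. There are finitely many headers, so two distinct nonzero multiples $ax$ and $bx$ produce the same message. Both are compatible with the observation $x$ at the other sensor. ∎

With one matrix per sensor, this gives back the bound $M_i\ge N$ of [1].

## 4. UNIVERSAL RECOVERY

We use the following standard facts on semialgebraic sets [9]. They are closed under first-order definitions, and semialgebraic maps do not increase dimension. In a semialgebraic family, the parameters whose fiber has dimension $j$ form a semialgebraic set, and the part of the family above that set has its dimension plus $j$. The finite fibers of a family have bounded cardinality. A negative upper bound on a dimension will mean that the set is empty.

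### 4.1. Confusable Signals

Each sensor can describe, from its own observation, which signals could be confused with it when the other observation is held fixed. Define
$$Q(x)=\{x':\ |Z(x')|\ge|Z(x)|,\ \ h*x=h'*x'\text{ for some }h,h'\in\mathcal H\},$$
$$Q_0(y)=\{y':\ Z(y')=Z(y),\ \ y=h*x,\ y'=h'*x\text{ for some }x\text{ and some }h,h'\in\mathcal H\}.$$
The inequality in $Q$ reflects a division of labor. Of two confusable signals, the one with fewer spectral zeros will be responsible for choosing a matrix that separates them.

**Lemma 3.** *For all $x$ and $y$, we have $\dim Q(x)\le\nu$ and $\dim Q_0(y)\le2K-1$.*

*Proof:* Cover $Q(x)$ by finitely many pieces, fixing the supports $S,T$ of $h,h'$ and the sets $Z(x')$ and $\Omega=Z(h*x)$. The set $\Omega$ contains both $Z(x)$ and $Z(x')$. Put
$$Z_1=\Omega\setminus Z(x),\qquad Z_2=\Omega\setminus Z(x').$$
Then $|Z_2|\le|Z_1|$, $h\in V(S,Z_1)$ and $h'\in V(T,Z_2)$.

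Outside $\Omega$ we have $X'=HX/H'$, which is unchanged when $h$ and $h'$ are scaled together. On $Z(x')$ we have $X'=0$. The values of $X'$ on $Z_2$ account for $|Z_2|$ real parameters. The dimension of the piece is therefore at most
$$|Z_2|+d(S,Z_1)+d(T,Z_2)-1\le\frac{|Z_1|+2d(S,Z_1)-1}{2}+\frac{|Z_2|+2d(T,Z_2)-1}{2}\le\nu .$$

For $y'\in Q_0(y)$, we have $Y'=0$ on $Z(y)$ and $Y'=H'Y/H$ elsewhere. Thus $y'$ is determined by $(h,h')$ up to a common scale, which leaves $2K-1$ parameters. ∎

### 4.2. Generic Lists of Matrices

The next two lemmas are standard incidence counts. The second follows the idea behind the test sequences of Heintz and Schnorr [10].

**Lemma 4.** *Let $P$ be semialgebraic of dimension at most $n$, and let $\varphi:P\to\mathbb R^N\setminus\{0\}$ be semialgebraic. For all $A\in\mathbb R^{M\times N}$ outside a semialgebraic set of codimension at least $s$,*
$$\dim\{p\in P:A\varphi(p)=0\}\le n-M+s-1.$$

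*Proof:* Each $p$ imposes $M$ independent linear conditions on $A$. The set of pairs $(p,A)$ with $A\varphi(p)=0$ thus has dimension at most $n+MN-M$. The matrices whose fiber is nonempty and of dimension at least $n-M+s$ therefore form a set of dimension at most $MN-s$. ∎

**Lemma 5.** *Let "$A$ suits $x$" be a semialgebraic relation on $\mathbb R^{M\times N}\times\mathbb R^N$, invariant under positive scaling of $x$. Suppose that, for every $x$, the unsuitable matrices have codimension at least $s$. Then almost every list of $L=\lceil N/s\rceil$ matrices contains, for every $x$, a matrix that suits $x$.*

*Proof:* It is enough to consider $x=0$ and unit vectors $x$. The tuples $(x,A^1,\dots,A^L)$ in which no matrix suits $x$ form a set of dimension at most $N-1+L(MN-s)<LMN$. Its projection onto the space of lists has measure zero. ∎

### 4.3. Distributed Sensing Algorithm

Assume (4). We design sensor 2 first. Besides separating its own confusable signals, its matrix must leave only a low-dimensional set of possible inputs. For $A\in\mathbb R^{M_2\times N}$, let
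$$\Lambda(y,A)=\{x':\text{ for some }h'\in\mathcal H,\ \ h'*x'\ne y\text{ and }A(h'*x')=Ay\}.$$
We say that $A$ *suits $y$ at sensor 2* if

(a) no $y'\in Q(y)\setminus\{y\}$ satisfies $Ay'=Ay$, and

(b) $\dim\Lambda(y,A)\le N+K-M_2+s-1$.

Condition (a) fails only in codimension at least $s$. This follows from Lemmas 3 and 4 with $\varphi(y')=y'-y$, since $M_2\ge\nu+s$. The same holds for (b), by Lemma 4 applied to
$$P=\{(h',x'):h'\in\mathcal H,\ h'*x'\ne y\},\qquad\varphi(h',x')=h'*x'-y,$$
where $\dim P\le N+K$. Both conditions are scale invariant, because $Q(ty)=tQ(y)$ and $\Lambda(ty,A)=\Lambda(y,A)$ for $t>0$.

Fix a list $A_2^1,\dots,A_2^L$ given by Lemma 5. Let $j(y)$ be the first index that suits $y$, and let
$$\mu_2(y)=\big(j(y),A_2^{j(y)}y\big)$$
be the message of sensor 2. This is a semialgebraic map.

Sensor 1 knows the map $\mu_2$ but not the message sent. It must therefore guard against the whole set
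$$\Gamma(x)=\{x':\ |Z(x')|\ge|Z(x)|,\ \ \mu_2(h*x)=\mu_2(h'*x')\text{ for some }h,h'\in\mathcal H\}.$$
We claim that
$$\dim\Gamma(x)\le\max\{\nu,\ N+2K-M_2+s-2\}.\tag{7}$$
Take $x'\in\Gamma(x)$ with corresponding filters $h,h'$. If $h*x=h'*x'$, then $x'\in Q(x)$ and Lemma 3 applies. Otherwise, $x'\in\Lambda(h*x,A_2^j)$ for an index $j$ that suits $h*x$. By scale invariance, this remains true after normalizing $h$. The unit-norm filters in $\mathcal H$ form a set of dimension $K-1$. Adding this to the bound in (b), and taking the finite union over $j$, proves (7).

By (4), the right side of (7) is at most $M_1-s$. We say that $A\in\mathbb R^{M_1\times N}$ *suits $x$ at sensor 1* if

(c) no $x'\in\Gamma(x)\setminus\{x\}$ satisfies $Ax'=Ax$.

By Lemma 4, this fails only in codimension at least $s$. It is scale invariant, since dividing both filters by $t$ shows that $\Gamma(tx)=t\Gamma(x)$. Lemma 5 gives a list $A_1^1,\dots,A_1^L$, and we define $\mu_1$ from the first suitable index as before.

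**Algorithm 1**

1. Sensor 2 sends the index of the first matrix in its list satisfying (a) and (b), together with the corresponding measurements.
2. Sensor 1 does the same with condition (c).
3. The decoder returns the element of $\mathcal X$ consistent with both messages.

**Proposition 3.** *Under (4), Algorithm 1 recovers every element of $\mathcal X$, using $\lceil N/s\rceil$ header values per sensor.*

*Proof:* Let $(x,y)$ and $(x',y')$ in $\mathcal X$ produce the same messages. By symmetry, assume $|Z(x')|\ge|Z(x)|$. Then $x'\in\Gamma(x)$, and (c) gives $x'=x$.

Now $y=h*x$ and $y'=h'*x$ for some $h,h'\in\mathcal H$, so $h'*y=h*y'$. Exchanging the two pairs if necessary, assume $|Z(y')|\ge|Z(y)|$. Then $y'\in Q(y)$, and (a) gives $y'=y$. ∎

By Lemma 5, independent Gaussian lists have this property with probability one. When $\nu=2K-1$ and $s=1$, the requirements are $M_1,M_2\ge2K$ and $M_1+M_2\ge N+2K$. For comparison, the annihilating filter scheme of [1] uses $N+2K+1$ measurements when $N>2K$. It is fast, but it guarantees only almost sure recovery.

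### 4.4. Reaching the Boundary

If the spare measurement is removed, finitely many ambiguities remain. A longer header resolves them. We use a theorem of Kechris, Solecki and Todorčević [11]: a Borel graph on $\mathbb R^N$ with all degrees at most $\Delta$ has a proper Borel coloring with $\Delta+1$ colors.

**Proposition 4.** *A sampling pair is achievable if $M_1\ge\nu$, $M_2\ge2K-1$ and $M_1+M_2\ge N+2K-1$.*

*Proof:* Repeat the construction with $s=1$. Keep (b), and replace (a) and (c) by

(a′) only finitely many $y'\in Q_0(y)$ satisfy $Ay'=Ay$;

(c′) only finitely many $x'\in\Gamma(x)$ satisfy $Ax'=Ax$.

These conditions are semialgebraic and scale invariant. Since $\dim Q_0(y)\le M_2$, Lemma 4 shows that (a′) fails only in positive codimension, and Lemma 5 gives the map $\mu_2$. The proof of (7) did not use (a), so $\dim\Gamma(x)\le\max\{\nu,N+2K-1-M_2\}\le M_1$. Lemmas 4 and 5 then give $\mu_1$.

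Define two graphs on $\mathbb R^N$.

- In the first, distinct $x,x'$ are adjacent if $|Z(x)|=|Z(x')|$, $x'\in\Gamma(x)$ and $\mu_1(x)=\mu_1(x')$.
- In the second, distinct $y,y'$ are adjacent if $y'\in Q_0(y)$ and $\mu_2(y)=\mu_2(y')$.

Both relations are symmetric and semialgebraic. Their degrees are finite by (c′) and (a′), and hence bounded. Both graphs thus have finite proper Borel colorings. Sensor 1 adds $|Z(x)|$ and the color of $x$ to its header. Sensor 2 adds the set $Z(y)$ and the color of $y$.

Suppose that $(x,y)$ and $(x',y')$ in $\mathcal X$ produce the same messages. If $x\ne x'$, they would be adjacent and have the same color. So $x=x'$, which gives $y'\in Q_0(y)$. The same argument then shows that $y=y'$. ∎

## 5. THE SAMPLING REGION

Propositions 1–4 prove parts (i), (ii) and (iv) of Theorem 1. We now prove the other two.

### 5.1. Matching the Bounds

*Proof of Theorem 1(iii):* The pair $(\nu,N)$ is achievable, so $\lambda\le\nu$. For $\mathcal H_{\rm inv}$, only $Z=\emptyset$ occurs in (2), and $\lambda=\nu=2K-1$. From now on let $\mathcal H=\mathcal H_{\rm all}$ and $\zeta=\max_{h\in\mathcal H}|Z(h)|$, so that $\lambda\ge\zeta+1$. Consider a term $\tau=|Z|+2d-1$ of (2), where $d=d(S,Z)\ge1$.

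*The bound $\lambda+K-1$.* If $Z=\emptyset$, then $\tau\le2K-1\le\lambda$. Otherwise $V(S,Z)$ contains no impulse, so $d\le K-1$. As long as the dimension is at least 3, add a new pair $\{m,-m\}$ to $Z$. Each step lowers the dimension by at most the number of frequencies added, and the process stops at dimension 1 or 2. Hence $\zeta\ge|Z|+d-2$, and $\tau\le\zeta+1+d\le\lambda+K-1$.

*The bound $N-1$.* We use the trace argument familiar from the uncertainty principle [8]. Let $\Pi_S$ be the orthogonal projection onto $\mathbb R^S$, and $\Pi$ that onto the vectors whose DFT vanishes on $Z$. The diagonal entries of $\Pi$ equal $1-|Z|/N$. The matrix $\Pi_S\Pi\Pi_S$ is positive semidefinite and fixes $V(S,Z)$. Taking its trace gives $d\le K(1-|Z|/N)$, that is,
$$\tau\le N-1-d\,(N/K-2).\tag{8}$$
In particular $\nu\le N-1$.

*$N$ prime.* By Chebotarëv's theorem, every square submatrix of the DFT matrix of prime order is invertible (see [12]). Hence $d\le K-|Z|$ and $\tau\le2K-1$.

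*$N$ a multiple of $K$.* By (8), $\tau\le N-N/K+1$. For any divisor $D$ of $N$, the comb of $D$ equal and equally spaced taps has $N-N/D$ spectral zeros. Taking $D=K$ gives $\lambda\ge N-N/K+1$.

*$N=2^n\ge K^2$.* Let $D=2^{\lfloor\log_2K\rfloor}$. By the previous case we may assume $D<K$. The comb gives $\lambda\ge N-N/D+1$. Moreover,
$$\frac{2N}K-\frac ND=\frac{N(2D-K)}{KD}>1 .$$
For $d\ge2$, inequality (8) thus gives $\tau\le N+3-2N/K<N-N/D+2$, as required.

For $d=1$ we need $\zeta\le N-N/D$. This follows from a known fact (see [13]): a nonzero complex vector of length $2^n$ with fewer than $2^{j+1}$ nonzero entries has at least $2^{n-j}$ nonzero DFT coefficients. We recall the induction on $n$, which is trivial for $n=0$. Split the vector into halves $a,b$. Its even and odd DFT coefficients are the DFTs of $a+b$ and of a modulation of $a-b$. If both vectors are nonzero, each contributes at least $2^{n-1-j}$ coefficients. Otherwise $a=\pm b$, so the nonzero one has fewer than $2^j$ nonzero entries and contributes at least $2^{n-j}$. ∎

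For $N=128$ and $K=2$, the parameters simulated in [1], the region is therefore
$$M_1\ge65,\qquad M_2\ge3,\qquad M_1+M_2\ge131.$$
For $N=127$ it is $M_1\ge3$, $M_2\ge3$, $M_1+M_2\ge130$. At that length, seven header bits per sensor already reduce the total from 254 to 131.

### 5.2. The Cost of Being Distributed

*Proof of Theorem 1(v):* Since $\nu\le N-1$, the pair $(N,2K-1)$ is achievable. By (3), its total is minimal.

A centralized encoder computes its header from both signals and applies the selected matrix to the stacked vector. Let the header name the first support $S$ of size $K$ with $x_2\in\mathbb R^S*x_1$. Let it also name the first set of $K$ coordinates onto which this space projects injectively. Then $x_1$ and these $K$ entries of $x_2$ determine the pair, so $N+K$ measurements suffice.

Conversely, fix $S$ of size $K$. The map $(x,h)\mapsto(x,h*x)$ is injective on the open set of invertible $x\in\mathbb R^N$ and invertible $h\in\mathbb R^S$. Some header is used on a subset of positive measure, on which the measurements are an injective polynomial function of $(x,h)$. The rank argument at the start of the proof of Proposition 1 shows that this function has at least $N+K$ components. ∎

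## 6. CONCLUSIONS

Under the sparse filtering model, a finite choice of measurement matrices lowers the cost of universal recovery from $2N$ to exactly $N+2K-1$ measurements. It also reveals a loss of $K-1$ due to separate encoding, which no finite exchange of bits between the sensors can remove.

Three questions remain open. For filters with spectral zeros and lengths outside the table of Theorem 1, the least possible $M_1$ is known only to within $K-1$. The headers of Proposition 4 are finite, but we have shown that they can be logarithmic only under (4). Finally, we do not know whether these rates can be approached by fast algorithms that are robust to noise.

## 7. REFERENCES

[1] O. Roy, A. Hormati, Y. M. Lu, and M. Vetterli, "Distributed sensing of signals linked by sparse filtering," in *Proc. IEEE ICASSP*, 2009.

[2] A. Hormati, O. Roy, Y. M. Lu, and M. Vetterli, "Distributed sampling of signals linked by sparse filtering: Theory and applications," *IEEE Trans. Signal Process.*, vol. 58, no. 3, 2010.

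[3] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[4] A. Orlitsky, "Interactive communication of balanced distributions and of correlated files," *SIAM J. Discrete Math.*, vol. 6, 1993.

[5] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler, "Lossless analog compression," arXiv:1803.06887.

[6] Y. Li, K. Lee, and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[7] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," arXiv:1603.07316.

[8] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[9] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

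[10] J. Heintz and C.-P. Schnorr, "Testing polynomials which are easy to compute," in *Proc. ACM STOC*, 1980.

[11] A. S. Kechris, S. Solecki, and S. Todorčević, "Borel chromatic numbers," *Adv. Math.*, vol. 141, 1999.

[12] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[13] S. Delvaux and M. Van Barel, "Rank-deficient submatrices of Fourier matrices," *Linear Algebra Appl.*, vol. 429, 2008.
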